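# Efficient Estimation of Potential Outcome Means with Many Treatment Levels

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the efficiency bound for regression adjustment (RA) in randomized experiments with many treatment levels and a bounded number of units per level. In such experiments the usual semiparametric bound is typically out of reach, and pooled RA is inefficient. We find the exact local minimax risk for weighted averages, variances and other smooth summaries of the potential outcome means. A single estimator attains it and is asymptotically never worse than the unadjusted estimator. Outcomes are bounded, but the treatment levels are fixed and may be unrelated, and nothing is assumed about the covariate distribution or the conditional means. As the groups grow, the bound falls from the variance of the best pooled RA to the usual bound. Adjusting with the best possible predictions from a correctly specified model can be inefficient by an arbitrarily large factor.

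## 1 Introduction

Many randomized studies compare a large number of treatments and give each to only a few units. The treatments may be prices, messages or variants of a program. They may also be the teachers, caseworkers or judges to whom people are randomly assigned. No single potential outcome (PO) mean is then estimated precisely, but summaries of the means can be. Examples are a weighted sum of the means and their variance across treatments. Covariates are usually available, and the question is how best to use them.

Negi and Wooldridge (2020), NW hereafter, answer this question when the number $G$ of treatment levels is fixed. Linear separate regression adjustment (SRA) is asymptotically at least as precise as subsample means (SM) and linear pooled regression adjustment (PRA). With correctly specified conditional means, SRA attains the semiparametric efficiency bound. NW propose PRA for researchers who have too few degrees of freedom to fit separate slopes. Every group is large in their asymptotics, however, so their theory cannot say what precision such a researcher can achieve, or how.

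In this paper we let $G$ grow while the group sizes stay bounded. Separate slopes then cannot be estimated consistently. The bias of least squares SRA, of order one over the group size, need not average out across levels. Our main result, Theorem 3, gives the exact local minimax risk in this setting, over all estimators, together with one estimator that attains it.

The result rests on one consequence of random assignment: a unit's covariates are independent of the data on the other units in its group. We prove that the adjustments built from this restriction exhaust the information in the experiment. The efficient estimator is a ridge regression on the corresponding balance statistics, with one observation per treatment level.

The bound changes the fixed-$G$ conclusions in three ways. First, if outcomes are noisy, the usual bound is attainable only when the conditional means are parallel across observably identical levels. Second, the best pooled adjustment is efficient with one unit per level, but two units per level suffice to improve on it whenever those means are not parallel. Third, correct specification no longer implies efficiency, even when the distribution of the slopes across levels is known.

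**Related Literature:** For fixed $G$, the efficiency bound is due to Robins, Rotnitzky and Zhao (1994), Hahn (1998) and Cattaneo (2010). Guarantees that adjustment does no harm are given by Lin (2013), NW, Cohen and Fogarty (2024) and Bannick et al. (2025). Kelley and Wager (2026) compare pooled and separate least squares with two large groups, where the cost of separate slopes is of higher order. Here that cost is of first order.

The closest earlier result is Theorem 2.3 of Zhang (2005), on mixture models with a known kernel and i.i.d. latent parameters. It shows that an efficient estimator of a sum of latent quantities behaves like a sum of best unbiased statistics. The principle behind our lower bound is his. His theorem leaves the class of unbiased statistics to be identified, and outside special families he obtains attainment under high-level conditions. We identify that class for randomized experiments without support conditions, allow an unknown covariate distribution, and attain the bound locally uniformly over nonrandom treatment levels. The passage between random and nonrandom incidental parameters goes back to work such as Bickel and Klaassen (1986).

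Leave-one-out adjustment was developed by Wager et al. (2016), who relate its precision to prediction error, and by Wu and Gagnon-Bartsch (2018). Spiess (2018) shows that design-unbiased estimators of a two-arm treatment effect have a leave-out form, and Theorem 1 is a counterpart for our setting. On finite sample spaces it is dual to the fact that no-signalling distributions are signed mixtures of local ones (Abramsky and Brandenburger, 2011). Approaching a bound with a growing list of moments is the idea of Chamberlain (1987). The weighted estimators in Section 6 resemble those of Wang, Carroll and Lin (2005) for clustered data.

Section 2 sets out the framework. Section 3 introduces the estimator and compares it with SM. Section 4 states the efficiency bound, and Section 5 relates it to pooled and separate RA. Section 6 solves two examples and Section 7 concludes. Appendix A contains the proofs of the theorems.

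## 2 Potential Outcomes Framework with Many Treatment Levels

Each unit has covariates $X$ and potential outcomes $Y(1),\dots,Y(G)$, which may be vectors. Level $g$ has a known attribute $b_g$, such as a dose, a weight or its group size. The attribute may be the same for all levels. Covariates, outcomes and attributes take values in fixed Borel subsets of Euclidean spaces, and all functions are measurable.

**Assumption 1 (Random Sampling).** The vectors $(X_i,Y_i(1),\dots,Y_i(G))$, $i=1,\dots,N$, are i.i.d. A unit assigned to level $g$ reveals $X_i$ and $Y_i(g)$.

**Assumption 2 (Random Assignment).** Exactly $n_g=n(b_g)$ units are assigned to level $g$, independently of all covariates and potential outcomes. The function $n(\cdot)$ is fixed and satisfies $1\le n(\cdot)\le\bar n$.

Let $P_g$ be the law of $(X,Y(g))$. The data for level $g$ are
$$D_g=(b_g,Z_{g1},\dots,Z_{gn_g}),\qquad Z_{gi}=(X_{gi},Y_{gi})\ \text{i.i.d. from }P_g,$$
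and $D_1,\dots,D_G$ are independent. We call $\omega_g=(b_g,P_g)$ the *type* of level $g$ and write $\mathbb E_\omega$ for expectation at a given type. A *configuration* is any list $(\omega_1,\dots,\omega_G)$ in which the $P_g$ share an $X$-marginal $F$. The configuration is nonrandom, and $F$ is unknown.

### 2.1 *Parameters of Interest*

Let $u(D)$ be a bounded vector of statistics, symmetric in the units. Define
$$\theta(\omega)=\mathbb E_\omega[u(D)],\qquad \tau=G^{-1}\sum_{g=1}^G\theta(\omega_g).$$
We estimate $f(\tau)$, where $f$ is real valued with bounded continuous first and second derivatives. With bounded outcomes and $\mu_g=\mathbb E[Y(g)]$, this covers the following cases.

1. Taking $u=a(b)\bar Y$ with bounded $a$ gives $G^{-1}\sum_g a(b_g)\mu_g$. NW's lower bound on mean willingness to pay has this form when the bids are $O(1/G)$ apart.
2. If $n\ge2$, taking $u=\big(\bar Y,\ \sum_{i\ne j}Y_iY_j/\{n(n-1)\}\big)$ gives the variance of the $\mu_g$ across levels.
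3. With two outcomes, the analogous cross products give the slope of one set of PO means on the other. This is the instrumental variables estimand in a judge design.

Only the behavior of $f$ near the limit of $\tau$ matters. A square, or a ratio with a nonzero limiting denominator, can be modified elsewhere to have bounded derivatives.

### 2.2 *Distributions of Types*

The attainable precision depends on how the types are distributed across levels. Throughout, $\Pi$ denotes a probability law on types that share a marginal $F$. Under $\mathbb E_\Pi$, we draw $\omega$ from $\Pi$ and then draw $D$ given $\omega$.

A *neighborhood* $\mathcal N$ of $\Pi$ is specified by a number $\epsilon>0$ and finitely many bounded functions $\chi_j(b,z_1,\dots,z_k)$, for any $k$. We write $\mathcal N_G$ for the set of configurations, with any common marginal, such that
$$\Big|G^{-1}\sum_g\mathbb E_{\omega_g}\chi_j-\int\mathbb E_\omega\chi_j\,d\Pi\Big|<\epsilon\quad\text{for all }j.$$
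Here $\mathbb E_\omega\chi_j$ uses $k$ independent draws from $P$. The law $\Pi$ is the point around which we localize. It does not impose a random effects model.

## 3 Subsample Means and Leave-One-Out Regression Adjustment

Write $u_g=u(D_g)$ and $\theta_g=\theta(\omega_g)$. The unadjusted estimator is $\hat\tau_{SM}=\bar u=G^{-1}\sum_gu_g$.

### 3.1 *Leave-One-Out Controls*

Let $D_{-i}$ denote the attribute together with the data on all units in the group except unit $i$. A *leave-one-out control* is a statistic
$$C_h(D)=\sum_{i=1}^{n(b)}h(X_i;D_{-i}),\qquad \int h(x;d)\,F(dx)=0\ \text{ for all }d, \tag{1}$$
where $h$ is bounded and symmetric in the other units. Since $X_i$ is independent of $D_{-i}$, a control has mean zero at every type with marginal $F$.

Let $\mathcal C$ be the closure of the set of controls in mean square under $\mathbb E_\Pi$. With projections taken coordinate by coordinate, define
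$$Q=u-\theta-\operatorname{Proj}(u\mid\mathcal C),\qquad \Omega_Q=\mathbb E_\Pi[QQ'].$$
Because $\theta$ is orthogonal to $\mathcal C$, for scalar $u$ we have $\Omega_Q=\min_{C\in\mathcal C}\mathbb E_\Pi(u-C-\theta)^2$.

**Theorem 1 (Completeness of leave-one-out controls).** *Let $u$ be scalar. Let $T(D)$ be bounded and symmetric, with $\mathbb E_\omega T=\theta(\omega)$ at every type with marginal $F$. Then $u-T\in\mathcal C$, and so $\mathbb E_\Pi(T-\theta)^2\ge\Omega_Q$. Equality holds if and only if $\mathbb E_\Pi[T\mid X_1,D_{-1}]$ does not depend on $X_1$.*

A pooled adjustment is a control in which $h$ depends only on $x$ and $b$. A separate regression, refitted without unit $i$, supplies a control in which $h$ is a centered prediction. The class (1) also contains controls that reweight the outcomes of the other units, and Section 6 shows that these matter.

### 3.2 *The Leave-One-Out Regression Adjustment (LRA) Estimator*

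Fix a list of pairs $(\varphi_l(x),\psi_l(d))$, $l=1,2,\dots$, of functions bounded by one, with each $\psi_l$ symmetric in the units. Let $\bar\varphi_l$ and $\bar\psi_l$ be the averages of $\varphi_l(X_{gi})$ and $\psi_l(D_{g,-i})$ over all $N$ units. Let $\hat C_g$ be the $L\times1$ vector with entries
$$\hat C_{gl}=\sum_{i=1}^{n_g}\{\varphi_l(X_{gi})-\bar\varphi_l\}\{\psi_l(D_{g,-i})-\bar\psi_l\}. \tag{2}$$
Summed over $g$, each entry measures the chance association between units' covariates and the groups they joined. The estimator is
$$\hat\tau_{LRA}=G^{-1}\sum_g(u_g-\hat\gamma'\hat C_g),\qquad
\hat\gamma=\Big(G^{-1}\sum_g\hat C_g\hat C_g'+L^{-1}I\Big)^{-1}G^{-1}\sum_g\hat C_g(u_g-\bar u)'. \tag{3}$$

Call the list *complete* if, under every product of a law for $x$ and an exchangeable law for $d$, the products $\varphi_l\psi_l$ span a dense subspace of the square-integrable functions of $(x,d)$ that are symmetric in the units of $d$. One complete list consists of all pairs of indicators of rectangles with rational corners, for each group size, with $\psi_l$ averaged over orderings of the units.

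### 3.3 *Comparing LRA to SM*

Let $C_g$ be (2) with $\bar\varphi_l$ and $\bar\psi_l$ replaced by their expectations. For scalar $u$, put
$$R(\gamma)=G^{-1}\sum_g\mathbb E(u_g-\theta_g-\gamma'C_g)^2,$$
so that $R(0)=G\operatorname{Var}(\hat\tau_{SM})$.

**Theorem 2 (Efficiency of LRA relative to SM).** *Let Assumptions 1 and 2 hold, take any list, and let $L^6/G\to0$.*

*(i) For scalar $u$ there is a constant $c$, depending only on $\bar n$ and $\sup|u|$, such that in every configuration*
$$\{G\,\mathbb E(\hat\tau_{LRA}-\tau)^2\}^{1/2}\le\min_{\gamma\in\mathbb R^L}\{R(\gamma)+|\gamma|^2/L\}^{1/2}+cL^3/\sqrt G.$$

*(ii) For vector $u$ there is a sequence $\epsilon_G\to0$ such that in every configuration*
$$G\operatorname{Var}(\hat\tau_{SM})+\epsilon_GI-G\,\mathbb E[(\hat\tau_{LRA}-\tau)(\hat\tau_{LRA}-\tau)']$$
*is positive semidefinite (PSD).*

*(iii) Let $u$ be scalar, and let $\tilde u$ be a bounded statistic with $\mathbb E_\omega\tilde u=\theta(\omega)^2$ for all $\omega$. Put $\hat V=G^{-1}\sum_g\{(u_g-\hat\gamma'\hat C_g)^2-\tilde u(D_g)\}$. Along any sequence of configurations in which $G\,\mathbb E(\hat\tau_{LRA}-\tau)^2$ is bounded away from zero,*
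$$\sqrt G(\hat\tau_{LRA}-\tau)/\hat V^{1/2}\xrightarrow{d}N(0,1).$$

For $u=a(b)\bar Y$ and $n\ge2$, part (iii) applies with $\tilde u=a(b)^2Y_1Y_2$. The list need not be complete, so a researcher who picks a few controls keeps all three guarantees.

## 4 Semiparametric Efficiency Bound

Let $\mathcal A\subset\mathcal C$ be the space of sums $\sum_i\varphi(X_i)$ with $\int\varphi\,dF=0$ and $\int\varphi^2dF<\infty$. These controls require knowledge of $F$, since centering at the sample mean makes their total vanish. The projection of $u$ on $\mathcal A$ is
$$K=\sum_{i=1}^{n(b)}k(X_i),\qquad k(x)=\frac{\mathbb E_\Pi[n(b)(u-\theta)\mid X_1=x]}{\mathbb E_\Pi[n(b)]}. \tag{4}$$
Put $\Omega_K=\mathbb E_\Pi[KK']$ and
$$V(\Pi)=\Omega_Q+\Omega_K.$$

**Theorem 3 (Efficiency bound with many treatment levels).** *Let Assumptions 1 and 2 hold, let $\Pi$ be any distribution of types, and put $d=\nabla f(\mathbb E_\Pi\theta)$.*

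*(i) For every neighborhood $\mathcal N$ of $\Pi$ and every sequence of estimators $T_G$,*
$$\liminf_{G\to\infty}\ \sup_{\mathcal N_G}\ G\,\mathbb E\{T_G-f(\tau)\}^2\ \ge\ d'V(\Pi)d.$$

*(ii) If the list is complete, $L\to\infty$ and $L^6/G\to0$, then*
$$\inf_{\mathcal N}\ \limsup_{G\to\infty}\ \sup_{\mathcal N_G}\ G\,\mathbb E\{f(\hat\tau_{LRA})-f(\tau)\}^2\ =\ d'V(\Pi)d.$$

Part (i) covers biased estimators, including those based on shrinkage or machine learning. The estimator $\hat\tau_{LRA}$ in part (ii) depends on neither $\Pi$ nor $f$. It is therefore efficient at every distribution of types and for all smooth functions of $\tau$ at once. This is so even though $\Pi$ itself is generally not identified from groups of bounded size.

The main difficulty is that the data may have very restricted support under $\Pi$, as when outcomes are exact functions of the covariates. The proof handles this by adding a small share of levels at which some outcomes are overwritten by a fixed value. These alternatives force every locally unbiased adjustment into $\mathcal C$.

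## 5 Comparing Pooled and Separate Regression Adjustment

In this section all groups have size $n$, the outcome lies in $[0,1]$, and $u=\bar Y$. Weighted averages are handled by replacing $Y$ with $a(b)Y$. Let $m_\omega(x)$ and $\mu_\omega$ be the conditional and unconditional means at type $\omega$, and let $\dot m_\omega=m_\omega-\mu_\omega$. Define
$$v_n=n\Omega_Q,\qquad \sigma^2=\mathbb E_\Pi\{Y_1-m_\omega(X_1)\}^2,\qquad \bar m=\int m_\omega\,d\Pi.$$
Scaled by $N=nG$, the bound of Theorem 3 is
$$nV(\Pi)=v_n+\operatorname{Var}\{\bar m(X)\}.$$
The fixed-$G$ bound used by NW, evaluated for the same parameter, is $\sigma^2+\operatorname{Var}\{\bar m(X)\}$. So $v_n-\sigma^2$ is the exact cost of having only $n$ units per level.

### 5.1 *The Cost of Small Groups*

Let $\|\cdot\|$ be the norm of $L^2(F)$. Define
$$e_j=\min_{\hat m}\ \mathbb E_\Pi\|\hat m(\cdot\,;b,Z_1,\dots,Z_j)-\dot m_\omega\|^2 .$$
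This is the smallest error with which a level's centered conditional mean can be predicted from $j$ of its units when $\Pi$ is known. In particular, $e_0=0$ says that levels with the same attribute have parallel conditional means.

Say that outcomes are *$\kappa$-noisy*, for $\kappa>0$, if there is a conditional law $\nu(dy\mid x)$ such that, for almost all types and almost all $x$,
$$\nu(\cdot\mid x)\ll P(\cdot\mid x)\quad\text{and}\quad\int\Big(\frac{d\nu(\cdot\mid x)}{dP(\cdot\mid x)}\Big)^2dP(\cdot\mid x)\le\frac1\kappa .$$
Binary outcomes with conditional probabilities in $[p,1-p]$ satisfy this with $\nu$ uniform and $\kappa=4p(1-p)$.

**Theorem 4 (Between pooled and separate RA).**

*(i) We have $\sigma^2+e_0=v_1\ge v_2\ge\cdots$, and $v_n\to\sigma^2$. For every $n$, the minimum of $n\,\mathbb E_\Pi(\bar Y-C_h-\mu_\omega)^2$ over pooled adjustments is $v_1$. If $e_0>0$, then $v_2<v_1$.*

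*(ii) For every $\Pi$, $\ v_n-\sigma^2\le e_{\lfloor(n-1)/2\rfloor}$.*

*(iii) If outcomes are $\kappa$-noisy, then $v_n-\sigma^2\ge\kappa\,e_{2(n-1)}$. In that case $v_n=\sigma^2$ if and only if $e_0=0$.*

The cost depends on how the slopes vary across levels, and only through this on the number of covariates. Let $\lambda_1,\lambda_2,\dots$ be the eigenvalues of the covariance operator of $\dot m_\omega$, and let $j=\lfloor(n-1)/2\rfloor\ge1$. The coefficient of $\dot m_\omega$ on an eigenfunction $\phi$ can be predicted by its mean, or by $j^{-1}\sum_{i\le j}\phi(X_i)Y_i$, which is unbiased with variance at most $1/j$. Part (ii) therefore gives
$$v_n-\sigma^2\le\sum_s\min(\lambda_s,1/j).$$

Part (iii) also has a consequence for design. With fixed $G$, efficient adjustment matches fine stratification to first order (Bai et al., 2023). Now suppose that $X$ takes $J$ equally likely values and that $J$ divides $n$. Giving each level $n/J$ units from every cell makes $n\operatorname{Var}(\bar Y)$ average to $\sigma^2$. If outcomes are noisy and $e_0>0$, no adjustment after unstratified assignment recovers this precision.

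### 5.2 *The Full Vector of Means*

The same number $v_n$ governs estimation of $\mu=(\mu_1,\dots,\mu_G)'$. Call an estimator $\hat\mu$ *unbiased* if it is bounded and has mean $\mu$ in every configuration.

**Theorem 5 (Unbiased estimation of all PO means).**

*(i) If the types are drawn independently from $\Pi$, then $n\,\mathbb E[(\hat\mu-\mu)(\hat\mu-\mu)']-v_nI$ is PSD for every $G$ and every unbiased $\hat\mu$.*

*(ii) There is a sequence of unbiased estimators such that, under such draws from any $\Pi$, $\max_g n\,\mathbb E(\hat\mu_g-\mu_g)^2\to v_n$.*

*(iii) Let outcomes be binary and let $\hat\mu$ be unbiased. If $\operatorname{Var}(\hat\mu_g)\le\operatorname{Var}(\bar Y_g)+\epsilon$ in every configuration, then $\mathbb E(\hat\mu_g-\bar Y_g)^2\le2^n\epsilon$ in every configuration.*

By part (iii), NW's ranking of the full $G\times G$ variance matrices has no useful unbiased counterpart with small groups. An unbiased estimator that asymptotically harms no individual level must asymptotically equal SM at each level. The guarantee does survive for any fixed set of summaries, by Theorem 2(ii).

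## 6 Two Examples

### 6.1 *A Discrete Covariate*

Let $X=j$ with probability $p_j>0$, $j=1,\dots,J$, and let $Y$ be binary. Under $\Pi$, let the $m_\omega(j)$ be independent beta variables with means $\bar m_j$ and variances $r\,\bar m_j(1-\bar m_j)$, where $0<r<1$. Within a group, let $N_j$ be the number of units in cell $j$, and let $S_j$ be the sum of their values of $Y_i-\bar m_j$. Define
$$w_j=\mathbb E\Big[\frac{N_j}{1+(N_j-1)r}\Big],\qquad T=\sum_jp_j\Big\{\bar m_j+\frac{S_j}{w_j\{1+(N_j-1)r\}}\Big\}.$$
The statistic $T$ is unbiased at every type with these cell probabilities.

Suppose unit 1 falls in cell $j$, and the other units in that cell have count $M$ and sum $S$. The conditional mean of $Y_1-\bar m_j$ is $rS/\{1+(M-1)r\}$. Hence the conditional mean of $S_j/(1+Mr)$ is $S/\{1+(M-1)r\}$, the value this ratio takes without unit 1. So $\mathbb E_\Pi[T\mid X_1,D_{-1}]$ does not depend on $X_1$, and $T$ attains $\Omega_Q$ by Theorem 1. Subtracting $\operatorname{Var}(\mu_\omega)$ from $\operatorname{Var}(T)$ gives
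$$v_n=n\sum_jp_j^2\,\bar m_j(1-\bar m_j)\,(w_j^{-1}-r).$$

**Table 1: The ratio $v_n/\sigma^2$ with four equally likely cells and $r=1/2$**

| $n$ | 1 | 2 | 4 | 8 | 16 | 64 |
|---|---|---|---|---|---|---|
| $v_n/\sigma^2$ | 1.75 | 1.68 | 1.57 | 1.40 | 1.22 | 1.05 |

The best pooled adjustment stays at 1.75 for every $n$, while the fixed-$G$ theory suggests a ratio of 1.

### 6.2 *A Correctly Specified Linear Model*

Let $X$ be uniform on the $2J$ signed coordinate vectors of $\mathbb R^J$. Let $Y$ be binary with
$$m_\omega(x)=\tfrac12+\tfrac12\sqrt r\,x'\xi,$$
where $0<r<1$ and $\xi$ is a vector of independent fair signs under $\Pi$. Every PO mean is $1/2$, and $n\operatorname{Var}(\bar Y)=1/4$.

For $n=2$, put $c_r=\mathbb E[1/(1+rX_1'X_2)]=1+r^2/\{J(1-r^2)\}$ and
$$T=\frac12+\frac{Y_1+Y_2-1}{2c_r(1+rX_1'X_2)}.$$
The weight $1/\{c_r(1+rX_1'X_2)\}$ has mean one given either covariate, so $T$ is unbiased at every type with this covariate distribution. Also $\mathbb E_\Pi[Y_1-\frac12\mid X_1,Z_2]=rX_1'X_2(Y_2-\frac12)$. It follows that $\mathbb E_\Pi[T\mid X_1,Z_2]=\frac12+(Y_2-\frac12)/(2c_r)$, which does not depend on $X_1$. Theorems 1 and 4 give
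$$v_n\le v_2=2\,\mathbb E_\Pi(T-\tfrac12)^2=\frac1{4c_r}\qquad(n\ge2).$$

Now consider the adjustment that uses the best possible leave-one-out predictions,
$$T_{\rm pred}=\bar Y-n^{-1}\sum_i\mathbb E_\Pi[\dot m_\omega(X_i)\mid X_i,D_{-i}].$$
When the $n$ covariate vectors lie on different axes, every prediction is zero and the outcomes are independent fair coins. Hence
$$n\,\mathbb E_\Pi(T_{\rm pred}-\tfrac12)^2\ge\frac14\Big\{1-\frac{n(n-1)}{2J}\Big\}.$$
Fix $n\ge2$, take $J$ large, and then let $r\to1$. Adjustment by prediction removes almost none of the variance of SM, while the efficient adjustment removes almost all of it. The efficient estimator does this by placing its weight on units whose covariates happen to balance each other. The example also shows that Theorem 4(iii) needs a factor such as $\kappa$.

## 7 Conclusion

We have found the exact efficiency bound for experiments with many treatment levels and small groups. The part of the usual bound that comes from the residual variance is replaced by a projection on leave-one-out controls. The new bound coincides with the variance of the best pooled adjustment at one unit per level, and converges to the usual bound as groups grow. A ridge regression on balance statistics attains it with no model for the conditional means, and is asymptotically never worse than the unadjusted estimator.

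Our results require bounded statistics and fixed, bounded group sizes. They do not cover independent assignment of units with $G$ proportional to $N$, under which group sizes are unbounded and some levels are empty. We have also not optimized the growth rate of $L$.

## Appendix A: Proofs

We first construct the alternatives used in the lower bound. Fix a point $y_0$ in the outcome space and a countable algebra that generates the Borel sets of $z=(x,y)$. Let $\mathcal W$ be the countable set of finite sums $w=\sum_lq_l1_{E_l}$, with $E_l$ in the algebra, $q_l\ge0$ rational and $\sum_lq_l\le1$.

For $\omega=(b,P)$, let $\omega^w$ be the type obtained by drawing $Z$ from $P$, keeping $Y$ with probability $w(Z)$, and otherwise overwriting $Y$ with $y_0$. This changes neither $b$ nor $F$. Let $\Pi^\circ$ be the law of $\omega^w$ when $\omega\sim\Pi$ and $w$ is drawn independently, with positive probability on every element of $\mathcal W$. For $0<\delta<1$ put
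$$\Pi_\delta=(1-\delta)\Pi+\delta\Pi^\circ,$$
and write $\mathbb E_\delta$ for $\mathbb E_{\Pi_\delta}$. The space $\mathcal C$ always refers to $\Pi$.

**Lemma A.1.** *Let $S(D)$ be symmetric, with $\mathbb E_\delta S^2<\infty$ and $\mathbb E_\omega S=0$ for $\Pi_\delta$-almost every $\omega$. Then $S\in\mathcal C$.*

*Proof.* The finitely many group sizes can be treated separately, so fix $n$. Let $O_i$ be the operator that sets $y_i=y_0$ in a function of $D$. For $A\subset\{1,\dots,n\}$ define
$$S_A=\prod_{i\in A}(\mathrm{Id}-O_i)\prod_{i\notin A}O_i\,S .$$
Then $S=\sum_AS_A$, and $S_A$ does not involve $Y_j$ for $j\notin A$.

Under $\Pi_\delta$, the choice $w\equiv1/2$ has positive probability. Given this choice, any particular set $B$ of outcomes is the overwritten set with probability $2^{-n}$. Hence $\mathbb E_\Pi(\prod_{i\in B}O_iS)^2$ is at most a constant times $\mathbb E_\delta S^2$. Every $S_A$ is therefore square integrable under $\Pi$.

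Let $I_j$ integrate $x_j$ against $F$. On functions that do not involve $Y_j$, this is conditional expectation given $D_{-j}$, so it preserves square integrability. By symmetry,
$$\prod_{j\notin A}I_j\,S_A=s_{|A|}(b,Z_A)$$
for functions $s_0,\dots,s_n$ that are symmetric in the units.

Conditioning on the data before overwriting shows that, for $\Pi$-almost every $\omega$ and all $w\in\mathcal W$,
$$0=\mathbb E_{\omega^w}S=\sum_A\mathbb E_\omega\Big[S_A\prod_{i\in A}w(Z_i)\Big]=\sum_{k=0}^n\binom nk\int s_k\prod_{i=1}^kw(z_i)\,dP^k .$$
Taking $w=0$ gives $s_0=0$. For $k\ge1$, take $w=\sum_{l=1}^kq_l1_{E_l}$. The right side is a polynomial in $q$ that vanishes at the rational points of a simplex with nonempty interior, so it vanishes identically. Its coefficient on $q_1\cdots q_k$ is $\binom nk k!\int_{E_1\times\dots\times E_k}s_k\,dP^k$. These rectangles form a generating $\pi$-system, so $s_k=0$ almost surely.

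In particular, $S_A=0$ when $A$ contains all the units. For any other $A$, list its complement as $j_1,\dots,j_r$. Then, almost surely,
$$S_A=S_A-s_{|A|}(b,Z_A)=\sum_{t=1}^r(\mathrm{Id}-I_{j_t})I_{j_{t-1}}\cdots I_{j_1}S_A .$$
The $t$-th term is square integrable, does not involve $Y_{j_t}$, and integrates to zero in $X_{j_t}$. Collecting terms gives $S=\sum_jh_j(X_j;D_{-j})$, with each $h_j$ square integrable and centered in its first argument. Averaging over permutations of the units gives a single symmetric $h$. Truncating and recentering $h$ shows that $S\in\mathcal C$. ∎

**Proof of Theorem 1.** Lemma A.1 applied to $S=u-T$ gives $u-T\in\mathcal C$, and the inequality follows. Equality holds exactly when $T-\theta$, and hence $T$, is orthogonal to $\mathcal C$. By symmetry, this says that $\mathbb E_\Pi[n(b)\,T\,h(X_1;D_{-1})]=0$ for every $h$ in (1). That holds if $\mathbb E_\Pi[T\mid X_1,D_{-1}]$ does not depend on $X_1$. For the converse, take $h=\mathbb E_\Pi[T\mid X_1,D_{-1}]-\mathbb E_\Pi[T\mid D_{-1}]$. ∎

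**Proof of Theorem 2.** Let $u$ be scalar. Write $\|\cdot\|_q$ for the $L^q$ norm of the Euclidean length, and $c$ for constants that depend only on $\bar n$ and $\sup|u|$. The $C_g$ are independent, have mean zero, and have entries bounded by $4\bar n$. Put
$$\Sigma=G^{-1}\sum_g\mathbb E[C_gC_g'],\qquad s=G^{-1}\sum_g\mathbb E[C_gu_g],\qquad\gamma_0=(\Sigma+L^{-1}I)^{-1}s.$$
Then $\gamma_0$ minimizes $R(\gamma)+|\gamma|^2/L$. Let $\hat\Sigma$ and $\hat s$ be the corresponding sample quantities in (3). Comparing each ridge objective with its value at zero gives $|\gamma_0|\le c\sqrt L$ and $|\hat\gamma|\le c\sqrt L$.

An average of $G$ independent bounded variables is within $c/\sqrt G$ of its mean in $L^4$. So the following all have $L^4$ norm at most $c/\sqrt G$:

- $\bar\varphi_l-\mathbb E\bar\varphi_l$ and $\bar\psi_l-\mathbb E\bar\psi_l$, and hence $\max_g|\hat C_{gl}-C_{gl}|$;
- each entry of $\bar C=G^{-1}\sum_gC_g$;
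- each entry of $\hat\Sigma-\Sigma$ and of $\hat s-s$.

Since $\hat\gamma-\gamma_0=(\hat\Sigma+L^{-1}I)^{-1}\{\hat s-s-(\hat\Sigma-\Sigma)\gamma_0\}$, it follows that
$$\|\hat\gamma-\gamma_0\|_4\le\frac{cL^{5/2}}{\sqrt G},\qquad\Big\|\max_g|\hat\gamma'\hat C_g-\gamma_0'C_g|\Big\|_2\le\frac{cL^3}{\sqrt G}. \tag{A.1}$$
Double centering gives the identity
$$G^{-1}\sum_g\hat C_{gl}=\bar C_l-\frac NG(\bar\varphi_l-\mathbb E\bar\varphi_l)(\bar\psi_l-\mathbb E\bar\psi_l),$$
and the last term has $L^2$ norm at most $c/G$. Also $\|(\hat\gamma-\gamma_0)'\bar C\|_2\le\|\hat\gamma-\gamma_0\|_4\|\bar C\|_4\le cL^3/G$. Therefore
$$\hat\tau_{LRA}-\tau=M+\mathrm{rem},\qquad M=G^{-1}\sum_g(u_g-\theta_g-\gamma_0'C_g),\qquad\|\mathrm{rem}\|_2\le\frac{cL^3}G. \tag{A.2}$$

As $G\,\mathbb EM^2=R(\gamma_0)$, part (i) follows. The estimator is linear in $u$, so part (ii) follows by applying (i), with $\gamma=0$, to $a'u$ for every unit vector $a$.

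For (iii), $R(\gamma_0)$ is bounded, and by (A.2) it is eventually bounded away from zero. The summands of $M$ are bounded by $cL=o(\sqrt G)$, so Lindeberg's theorem gives $\sqrt GM/R(\gamma_0)^{1/2}\xrightarrow{d}N(0,1)$. The variable $G^{-1}\sum_g\{(u_g-\gamma_0'C_g)^2-\tilde u(D_g)\}$ has mean $R(\gamma_0)$ and variance $O(L^4/G)$. By (A.1) and the Cauchy–Schwarz inequality, it differs from $\hat V$ by $o_p(1)$. ∎

**Proof of Theorem 3(i).** The proof has four steps.

*Step 1: a prior on configurations.* Fix $\delta$, a bounded function $t(\omega)$ with $\mathbb E_\delta t=0$, and a bounded function $\varphi(x)$ with $\int\varphi\,dF=0$. Draw $\eta$ from a smooth density $\pi$ on a small interval $[-\eta_0,\eta_0]$, where $\pi$ vanishes at the endpoints and has finite Fisher information $\mathcal I(\pi)$. Given $\eta$, draw $\omega_g=(b_g,P_g)$ independently from $(1+\eta t)\Pi_\delta$, and give level $g$ the type $(b_g,(1+\eta\varphi)P_g)$. These types share the marginal $(1+\eta\varphi)F$.

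If $\delta$ and then $\eta_0$ are small enough, the mean of each average defining $\mathcal N$ is within $\epsilon/2$ of its target. By Hoeffding's inequality, the configuration then falls outside $\mathcal N_G$ with exponentially small probability. We may truncate $T_G$ to a bounded interval containing all possible values of $f(\tau)$. It therefore suffices to bound the Bayes risk from below.

Put $\hat t=\mathbb E_\delta[t\mid D]$ and $\Phi=\sum_i\varphi(X_i)$. Relative to $\eta=0$, the density of $D$ is $(1+\eta\hat t)\prod_i\{1+\eta\varphi(X_i)\}$. Its score at zero is $\hat t+\Phi$. Let $\mathcal I_\eta$ be its Fisher information.

*Step 2: the van Trees argument.* Let $\theta_\eta(\omega)=\mathbb E_\omega[u\prod_i\{1+\eta\varphi(X_i)\}]$, let $\tau_\eta$ be its mean given $\eta$, and set
$$\vartheta_\eta=f(\tau_\eta)+\nabla f(\tau_\eta)'(\theta_\eta-\tau_\eta),\qquad q_\eta(D)=\frac{\mathbb E_\delta[\vartheta_\eta(1+\eta t)\mid D]}{1+\eta\hat t}.$$
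By Taylor's theorem, $f(\tau)$ differs from $\bar\vartheta=G^{-1}\sum_g\vartheta_\eta(\omega_g)$ by $O(1/G)$ in $L^2$. The conditional mean of $\bar\vartheta$ given $\eta$ and the data is $\bar q=G^{-1}\sum_gq_\eta(D_g)$. Hence
$$G\,\mathbb E(T_G-\bar\vartheta)^2=\mathbb E(\vartheta_\eta-q_\eta)^2+G\,\mathbb E(T_G-\bar q)^2 .$$

Let $\ell_\eta$ be the likelihood of all the data. As in Gill and Levit (1995), integration by parts in $\eta$ gives $\mathbb E[(T_G-\bar q)\,\partial_\eta\log(\pi\ell_\eta)]=\mathbb E[\partial_\eta q_\eta]$. By the Cauchy–Schwarz inequality,
$$G\,\mathbb E(T_G-\bar q)^2\ge\frac{(\mathbb E[\partial_\eta q_\eta])^2}{\mathbb E[\mathcal I_\eta]+\mathcal I(\pi)/G}.$$
The functions $\vartheta_\eta$, $q_\eta$, $\partial_\eta q_\eta$ and $\mathcal I_\eta$ are bounded and continuous in $\eta$. Letting $G\to\infty$ and then $\eta_0\to0$, we may evaluate them at $\eta=0$.

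Put $d_\delta=\nabla f(\mathbb E_\delta\theta)$. For the rest of this proof, write $u$ and $\theta$ for the scalars $d_\delta'u$ and $d_\delta'\theta$, and let $\hat\theta=\mathbb E_\delta[\theta\mid D]$. Then $\vartheta_0$ equals $\theta$ plus a constant. The derivative of $\vartheta_\eta$ at zero has mean $\mathbb E_\delta[u\Phi]$, because the term containing the Hessian of $f$ has mean zero. Thus
$$\mathbb E_\delta[\partial_\eta q_\eta|_{\eta=0}]=\mathbb E_\delta[u\Phi]+\mathbb E_\delta[\theta t]-\mathbb E_\delta[\hat\theta\hat t]=\mathbb E_\delta[(u-\hat\theta)(\hat t+\Phi)],$$
where we used $\mathbb E_\delta[\theta t]=\mathbb E_\delta[u\hat t]$ and $\mathbb E_\delta[\hat\theta\Phi]=\mathbb E_\delta[\theta\Phi]=0$. The left side of (i) is therefore at least
$$\mathbb E_\delta(\theta-\hat\theta)^2+\frac{\{\mathbb E_\delta[(u-\hat\theta)(\hat t+\Phi)]\}^2}{\mathbb E_\delta(\hat t+\Phi)^2}, \tag{A.3}$$
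with $0/0$ read as zero.

*Step 3: the least favorable direction.* Let $\mathcal T$ be the closure under $\mathbb E_\delta$ of $\{\mathbb E_\delta[t\mid D]:t\text{ bounded}\}$. It contains $\hat\theta$ and the constants. It is orthogonal to $\mathcal A$, since $\mathbb E_\omega\Phi=0$ at every type. Let $u^*$ and $K_\delta$ be the projections of $u$ on $\mathcal T$ and $\mathcal A$ under $\mathbb E_\delta$.

The projection of $u-\hat\theta$ on $\mathcal T\oplus\mathcal A$ is $u^*-\hat\theta+K_\delta$. It has mean zero, so it is a limit of admissible scores $\hat t+\Phi$. The supremum of (A.3) is thus
$$\mathbb E_\delta(\theta-\hat\theta)^2+\mathbb E_\delta(u^*-\hat\theta)^2+\mathbb E_\delta K_\delta^2=\mathbb E_\delta(u^*-\theta)^2+\mathbb E_\delta K_\delta^2 .$$

*Step 4: identifying the bound.* The symmetric statistic $S=u-u^*$ is orthogonal to $\mathcal T$. So $\mathbb E_\delta[t\,\mathbb E_\omega S]=0$ for all bounded $t$, and $\mathbb E_\omega S=0$ for $\Pi_\delta$-almost every $\omega$. Lemma A.1 gives $S\in\mathcal C$. Hence
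$$\mathbb E_\delta(u^*-\theta)^2\ge(1-\delta)\,\mathbb E_\Pi(u-S-\theta)^2\ge(1-\delta)\,d_\delta'\Omega_Qd_\delta .$$
As $\delta\to0$, we have $d_\delta\to d$, and the function $k$ in (4) computed under $\Pi_\delta$ converges uniformly to its value under $\Pi$. So $\mathbb E_\delta K_\delta^2\to d'\Omega_Kd$, which completes the proof. ∎

**Proof of Theorem 3(ii).** By part (i), we need only the upper bound. Put $\psi_l^\Pi=\mathbb E_\Pi[\sum_i\psi_l(D_{-i})]/\mathbb E_\Pi[n(b)]$ and $\dot\varphi_l=\varphi_l-\int\varphi_l\,dF$. Then
$$\sum_i\dot\varphi_l(X_i)\psi_l(D_{-i})=C_l^\Pi+\psi_l^\Pi\sum_i\dot\varphi_l(X_i),\qquad C_l^\Pi=\sum_i\dot\varphi_l(X_i)\{\psi_l(D_{-i})-\psi_l^\Pi\}.$$
By completeness, the left sides span a dense subspace of $\mathcal C$. The last term of the first equation lies in $\mathcal A$.

The statistic $C_l^\Pi$ is orthogonal to $\mathcal A$. Indeed, in its product with $\sum_j\varphi(X_j)$, the terms with $j\neq i$ have mean zero because $\dot\varphi_l$ is centered. The terms with $j=i$ have total mean zero by the choice of $\psi_l^\Pi$. So the $C_l^\Pi$ span a dense subspace of the orthogonal complement of $\mathcal A$ in $\mathcal C$. The residual of $u-\theta$ from that complement is $Q+K$, which has variance $V(\Pi)$.

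Given $\varepsilon>0$, we can therefore choose $\gamma$ with finitely many nonzero entries such that
$$\mathbb E_\Pi\{d'(u-\theta)-\gamma'C^\Pi\}^2\le d'V(\Pi)d+\varepsilon. \tag{A.4}$$
For the statistic $d'u$, the quantity $R(\gamma)$ is a continuous function of finitely many averages $G^{-1}\sum_g\mathbb E_{\omega_g}\chi$, where each $\chi$ uses at most $2\bar n$ draws. The same function, evaluated at the moments of $\Pi$, is the left side of (A.4). The coordinates of $\tau$ are also such averages. Hence there is a neighborhood on which $R(\gamma)\le d'V(\Pi)d+2\varepsilon$ and $|\nabla f(\tau)-d|\le\varepsilon$.

Apply (A.2) to each coordinate of $u$. Uniformly over configurations, $G\,\mathbb E|M|^2=O(1)$ and $\mathbb E|M|^4=O(L^4/G^2)$. Taylor's theorem then gives
$$\|f(\hat\tau_{LRA})-f(\tau)-\nabla f(\tau)'M\|_2=O(L^3/G).$$
By linearity in $u$, we have $G\,\mathbb E(d'M)^2\le R(\gamma)+|\gamma|^2/L$ for large $L$. So the limiting maximal risk on this neighborhood is at most $d'V(\Pi)d+O(\varepsilon)$. ∎

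**Proof of Theorem 4.** We use Hoeffding's (1948) orthogonal decomposition under a fixed type $\omega$. Norms of its kernels are $L^2$ norms under that type. Write $\sigma_\omega^2=\mathbb E_\omega\{Y_1-m_\omega(X_1)\}^2$.

*Part (ii).* Let $j=\lfloor(n-1)/2\rfloor$. Let $\hat m$ be the conditional mean of $\dot m_\omega$ given $(b,Z_1,\dots,Z_j)$, which attains $e_j$ and is bounded and centered in $x$. Let $nh(x;D_{-i})$ be the average of $\hat m$ over the $j$-element subsets of the other $n-1$ units. With $\Delta_i=nh(X_i;D_{-i})-\dot m_\omega(X_i)$,
$$\bar Y-C_h-\mu_\omega=n^{-1}\sum_i\{Y_i-m_\omega(X_i)\}-n^{-1}\sum_i\Delta_i .$$
The two sums are uncorrelated, because $\Delta_i$ does not involve $Y_i$ and is centered in $X_i$.

Decompose $\hat m(x;b,Z_1,\dots,Z_j)-\dot m_\omega(x)=\sum_{A\subset\{1,\dots,j\}}\zeta_{|A|}(x;Z_A)$, where each $\zeta_k$ is centered in every argument. Then $\mathbb E_\omega\|\hat m-\dot m_\omega\|^2=\sum_k\binom jk\|\zeta_k\|^2$, and
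$$\Delta_i=\sum_{k=0}^j\frac{\binom jk}{\binom{n-1}k}\sum_{|A|=k,\ i\notin A}\zeta_k(X_i;Z_A).$$
Group the terms of $\sum_i\Delta_i$ by the set $A\cup\{i\}$. Different sets give orthogonal terms, and a set of size $k+1$ receives $k+1$ terms. Hence
$$\frac1n\mathbb E_\omega\Big(\sum_i\Delta_i\Big)^2\le\frac1n\sum_k\binom n{k+1}(k+1)^2\frac{\binom jk^2}{\binom{n-1}k^2}\|\zeta_k\|^2=\sum_k\bigg[(k+1)\frac{\binom jk}{\binom{n-1}k}\bigg]\binom jk\|\zeta_k\|^2 .$$
The bracket is at most $(k+1)2^{-k}\le1$. Integrating over $\omega$ proves (ii).

*Part (iii).* Let $T=\bar Y-C_h$ for any $h$ in (1), and decompose $T=\mu_\omega+\sum_{A\ne\emptyset}T_{|A|}(Z_A)$. The first kernel is $T_1(z)=\{y-\mu_\omega-H(x)\}/n$, where $H(x)=n\,\mathbb E_\omega h(x;D_{-1})$. So
$$n\operatorname{Var}_\omega(T)=\sigma_\omega^2+\|H-\dot m_\omega\|^2+B,\qquad B=n\sum_{k\ge2}\binom nk\|T_k\|^2. \tag{A.5}$$
This shows that $v_n\ge\sigma^2$ for every $\Pi$.

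We now turn $T$ into a predictor that uses $j=2(n-1)$ units. Let $\bar T(z)$ be the average of $T(b,z,Z_A)$ over the $(n-1)$-element subsets $A$ of $\{1,\dots,j\}$. Let $\hat m(x)$ be $\int\{y-n\bar T(x,y)\}\,\nu(dy\mid x)$, centered under $F$. This predictor does not use $P$. Up to a term that does not depend on $z$,
$$y-n\bar T(z)=H(x)-\rho(z),\qquad\rho(z)=n\sum_{k\ge2}\frac{\binom{n-1}{k-1}}{\binom j{k-1}}\sum_{A\subset\{1,\dots,j\},\ |A|=k-1}T_k(z,Z_A).$$
For each $z$, $\mathbb E_\omega\rho(z)=0$. By orthogonality,
$$\mathbb E_\omega\int\rho^2dP=\sum_{k\ge2}\bigg[k\frac{\binom{n-1}{k-1}}{\binom j{k-1}}\bigg]n\binom nk\|T_k\|^2\le B,$$
since the bracket is at most $k2^{1-k}\le1$.

The noise condition and the Cauchy–Schwarz inequality give $\{\int\rho\,d\nu(\cdot\mid x)\}^2\le\kappa^{-1}\int\rho^2dP(\cdot\mid x)$, and necessarily $\kappa\le1$. Centering does not increase the norm, so
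$$\mathbb E_\omega\|\hat m-\dot m_\omega\|^2\le\|H-\dot m_\omega\|^2+B/\kappa\le\{n\operatorname{Var}_\omega(T)-\sigma_\omega^2\}/\kappa .$$
Integrating over $\omega$ and taking the infimum over $h$ gives $\kappa e_{2(n-1)}\le v_n-\sigma^2$.

If $v_n=\sigma^2$, then $e_j=0$. For almost every type, the optimal predictor then equals $\dot m_\omega$ for $P^j$-almost all samples, and hence for $(F\otimes\nu)^j$-almost all samples. Integrating against the latter law shows that $\dot m_\omega$ is a function of $b$ alone, so $e_0=0$. The converse follows from (ii), because the $e_j$ are nonincreasing.

*Part (i).* For a pooled adjustment, $B=0$ in (A.5), and $H$ depends on the type only through $b$. The minimum is $\sigma^2+e_0$, attained at $H_0(x,b)=\mathbb E_\Pi[\dot m_\omega(x)\mid b]$. When $n=1$ every control is pooled, so $v_1=\sigma^2+e_0$.

Averaging $\bar Y-C_h$ over the $n$-element subsets of $n+1$ units gives a statistic of the same form for size $n+1$. By the variance inequality for U-statistics, its variance is at most $n/(n+1)$ times the original. So $v_{n+1}\le v_n$. The type is almost surely a function of $(b,Z_1,Z_2,\dots)$, so $e_j\to0$ by martingale convergence. Part (ii) and (A.5) then give $v_n\to\sigma^2$.

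Finally, suppose $e_0>0$. There is a bounded centered $\varphi$ such that $\alpha(\omega)=\int(\dot m_\omega-H_0)\varphi\,dF$ is not almost surely zero. For $n=2$, let $U_i=Y_i-H_0(X_i,b)$, and consider the control $C=\varphi(X_1)\varphi(X_2)(U_1+U_2)$. The best pooled statistic is $(U_1+U_2)/2$, and its covariance with $C$ at type $\omega$ is $\alpha(\omega)^2$. Subtracting a small positive multiple of $C$ therefore lowers the average variance, so $v_2<v_1$. ∎

**Proof of Theorem 5.**

*Part (i).* Fix $a\in\mathbb R^G$ and put $\Delta=a'(\hat\mu-\mu)$. The pairs $(\omega_g,D_g)$ are independent and $\mathbb E\Delta=0$, so
$$\mathbb E\Delta^2\ge\sum_g\mathbb E\big(\mathbb E[\Delta\mid\omega_g,D_g]\big)^2 .$$
Integrating out the other levels gives $\mathbb E[\Delta\mid\omega_g,D_g]=T_g(D_g)-a_g\mu_g$. Here $T_g$ is bounded and is unbiased for $a_g\mu_g$ at every type with marginal $F$. Symmetrizing $T_g$ does not increase its risk. By Theorem 1, the $g$-th term is at least $a_g^2v_n/n$.

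*Part (ii).* Take a complete list, with $L\to\infty$ and $L^6/G\to0$. For each $g$, split the other levels into two halves. On the first half compute $\hat\gamma$ as in (3), with $u=\bar Y$ and with the $\psi_l$ left uncentered. On the second half compute averages $\tilde\varphi_l$ of the $\varphi_l$. Set
$$\hat\mu_g=\bar Y_g-\sum_{l\le L}\hat\gamma_l\sum_i\{\varphi_l(X_{gi})-\tilde\varphi_l\}\psi_l(D_{g,-i}).$$
Given the first half and $D_{g,-i}$, the term in braces has mean zero. So $\hat\mu$ is unbiased.

When the types are drawn from $\Pi$, the $D_g$ are i.i.d. The argument for (A.1) applies with expectations under $\Pi$ and with $C_{gl}=\sum_i\dot\varphi_l(X_{gi})\psi_l(D_{g,-i})$. It shows that $\hat\mu_g$ is within $cL^3/\sqrt G$ of $\bar Y_g-\gamma_0'C_g$ in $L^2$. The risk of the latter is at most
$$\min_\gamma\{\mathbb E_\Pi(\bar Y_g-\gamma'C_g-\mu_g)^2+|\gamma|^2/L\},$$
which tends to $v_n/n$ by completeness. Part (i) gives the matching lower bound.

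*Part (iii).* Given a configuration, replace the outcome at level $g$ by a coin with success probability $p$ that is independent of $X$. Then $\mathbb E(\hat\mu_g-\bar Y_g)=0$ for all $p$. Differentiating at $p=1/2$ shows that $\hat\mu_g-\bar Y_g$ is uncorrelated with $\bar Y_g$ there. So at $p=1/2$,
$$\mathbb E(\hat\mu_g-\bar Y_g)^2=\operatorname{Var}(\hat\mu_g)-\operatorname{Var}(\bar Y_g)\le\epsilon.$$
The law of the data in the original configuration has density at most $2^n$ with respect to this one, which gives the result. ∎
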